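# Optimal Gaussian coupling of the Nelson–Aalen tail product-limit process under random censorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brahimi, Meraghni and Necir approximated the tail product-limit process of censored heavy-tailed data by a Gaussian process, with error $o_{\mathbf p}(1)$, when the proportion $p$ of uncensored extremes exceeds $1/2$. We replace this by a finite-sample inequality with absolute constants. For arbitrary lifetime and censoring distributions, one Wiener process serves all thresholds, and the relative error is of order $\log(2+r)/r$ where $r$ observations are expected to be at risk. For continuous heavy-tailed distributions we prove that no coupling does better. This gives the exact rate of the weighted approximation for every $0<p<1$, with or without trimming. As an application, we obtain a confidence band for the extreme value index that is simultaneous in the threshold.

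## 1. Introduction

Consider two independent samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ of non-negative random variables, with distribution functions $F$ and $G$. The data are $Z_i:=\min(X_i,Y_i)$ and $\delta_i:=\mathbf 1\{X_i\le Y_i\}$. Writing $\overline F:=1-F$, the distribution function $H$ of the $Z_i$ satisfies $\overline H=\overline F\,\overline G$. The heavy-tailed model assumes that, for $x>0$,
$$
\frac{\overline F(tx)}{\overline F(t)}\to x^{-1/\gamma_1},\qquad \frac{\overline G(tx)}{\overline G(t)}\to x^{-1/\gamma_2}\qquad(t\to\infty),\tag{1.1}
$$
with $\gamma_1,\gamma_2>0$. Put $\gamma:=\gamma_1\gamma_2/(\gamma_1+\gamma_2)$ and $p:=\gamma/\gamma_1$. The second-order condition on $F$ is
$$
\frac{\overline F(tx)/\overline F(t)-x^{-1/\gamma_1}}{A_1(t)}\to b(x):=x^{-1/\gamma_1}\frac{x^{\tau/\gamma_1}-1}{\gamma_1\tau},\tag{1.2}
$$
where $\tau\le0$, and $A_1\to0$ has eventually constant sign and a regularly varying absolute value. For $\tau=0$ the last quotient is $\gamma_1^{-2}\log x$.

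Let $Z_{1:n}\le\dots\le Z_{n:n}$ be the order statistics, with uncensored observations first in case of ties, and let $\delta_{[i:n]}$ be their indicators. The Nelson–Aalen product-limit estimator is
$$
\overline F_n(z):=\prod_{i:\,Z_{i:n}\le z}\exp\Big\{-\frac{\delta_{[i:n]}}{n-i+1}\Big\}\quad(z\le Z_{n:n}),\qquad \overline F_n(z):=0\quad(z>Z_{n:n}).\tag{1.3}
$$
Call $k=k_n$ *intermediate* if $k\to\infty$ and $k/n\to0$, and set $h_s:=\inf\{z:\overline H(z)\le s/n\}$. Brahimi, Meraghni and Necir (2015) introduced the tail product-limit process
$$
D_n(x):=\sqrt k\Big(\frac{\overline F_n(xZ_{n-k:n})}{\overline F_n(Z_{n-k:n})}-x^{-1/\gamma_1}\Big);
$$
see also Meraghni, Necir and Soltane (2025). Their main theorem assumes (1.1), (1.2), $p>1/2$ and $\sqrt kA_1(h_k)=O(1)$. It provides Gaussian processes $J_n$ such that
$$
\sup_{x\ge p^\gamma}x^{\epsilon/\gamma}\big|D_n(x)-J_n(x)-\sqrt kA_1(h_k)b(x)\big|\overset{\mathbf p}{\to}0.\tag{1.4}
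$$
We have corrected the constant in their $b$, and we discuss the range of $\epsilon$ in Remark 2.3. In law, $J_n$ is the time-changed Wiener process
$$
J(x):=x^{-1/\gamma_1}\{W(px^{1/\gamma})-W(p)\};
$$
see Necir, Guesmia and Meraghni (2026).

Several authors have since extended this theory. Bladt and Rodionov (2023) treated extreme Kaplan–Meier integrals, and Bladt and Øhlenschlæger (2024) proved functional limit theorems for the extreme Nelson–Aalen and Kaplan–Meier estimators. Necir, Guesmia and Meraghni (2026) obtained an $o_{\mathbf p}(1)$ approximation for all $p$, for a power of the survival ratio, on a range that omits a growing number of top observations. Necir (2026b) proved weighted weak convergence for trimmed estimators at deterministic thresholds, also in several dimensions. He showed that $J$ has a finite weighted norm exactly when $\epsilon<p-1/2$. Necir (2026a) gave rates for the two empirical subdistribution functions. To our knowledge, neither a coupling rate for $D_n$ nor a lower bound has been available.

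Outside extreme value theory, the approximation of Komlós, Major and Tusnády (1975) was carried over to censored data by Burke, Csörgő and Horváth (1981), Major and Rejtő (1988) and Csörgő (1996). The last paper is the closest to ours. It makes no assumption on the censoring and gives rates that are uniform up to a large order statistic. For $D_n$ one needs a bound that adapts to each point and covers the largest observation. It must also depend on $n$ only through the number at risk, because $k$ may grow arbitrarily slowly. For complete data, such a bound is the inequality of Mason and van Zwet (1987).

Our goal is to prove that inequality under arbitrary censoring and to deduce the exact rate of Gaussian approximation of $D_n$. The results are stated in Section 2. Section 3 applies them to tail index estimation, and Section 4 to the Burr model. The proofs are in Section 5, and the auxiliary results are in the Appendix.

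## 2. Main results

For $z\ge0$, $s>0$ and $y\ge0$, define
$$
r(z):=n\overline H(z),\qquad C(z):=\int_{[0,z]}\frac{d(1/\overline F)(u)}{\overline G(u-)},\qquad \psi_y(s):=\frac{y+\log(2+s)}{s}.
$$
Thus $r$ is the expected number at risk, and $C\le1/\overline H$ is Greenwood's variance function. The probability space is extended whenever necessary.

**Theorem 2.1.** *There is an absolute constant $c$ with the following property. For all $n\ge1$ and all $F$ and $G$, there is a standard Wiener process $W_n$ such that, with $w(z):=W_n(C(z)/n)$, for every $y\ge2$ the two statements below hold with probability at least $1-ce^{-y}$.*

*(i) For all $z$ with $r(z)>0$,*
$$
\Big|\frac{\overline F_n(z)}{\overline F(z)}-1-w(z)\Big|\le c\,\psi_y(r(z)).\tag{2.1}
$$

*(ii) For all $z$ and $t$ with $r(z)>0$ and $r(t)\ge cy$,*
$$
\Big|\frac{\overline F_n(z)/\overline F_n(t)}{\overline F(z)/\overline F(t)}-1-\{w(z)-w(t)\}\Big|\le c\,\psi_y\big(r(\max(z,t))\big).\tag{2.2}
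$$

*The same holds for the Kaplan–Meier estimator, that is, with factors $1-\delta_{[i:n]}/(n-i+1)$ in (1.3).*

**Remark 2.1.** No regular variation, continuity or restriction on the censoring is assumed. Without censoring, (2.1) is the Mason–van Zwet inequality at the upper endpoint. On a fixed interval it gives the classical error $n^{-1}\log n$. Since (2.2) holds for all $t$ on one event, the threshold may be chosen from the data.

Next we show that this error cannot be reduced. For $t=Z_{n-k:n}$, put
$$
\Pi_n(x):=\frac{\overline F(xt)}{\overline F(t)},\qquad V_n(x):=\overline H(t)\{C(xt)-C(t)\},\qquad b_n(x):=\sqrt k\{\Pi_n(x)-x^{-1/\gamma_1}\}.
$$
The error of approximation by a Wiener process $B$ is
$$
\mathcal E_n(x;B):=D_n(x)-b_n(x)-\Pi_n(x)B(V_n(x)),\qquad x\ge1.
$$
For Pareto distributions, $b_n=0$ and the last term is a copy of $J$.

**Theorem 2.2.** *Assume (1.1), with $F$ and $G$ continuous. Let $k$ be intermediate, $1\le m=m_n\le k/3$ and $\epsilon>p-1$. Put*
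$$
\Delta_n(B):=\sup_{1\le x\le Z_{n-m+1:n}/Z_{n-k:n}}x^{\epsilon/\gamma}|\mathcal E_n(x;B)|,\qquad
\varrho_n:=\sqrt k\,\Big(\frac{h_m}{h_k}\Big)^{\epsilon/\gamma}\frac{\overline F(h_m)}{\overline F(h_k)}\,\frac{\log(2+m)}{m}.
$$

*(i) There are standard Wiener processes $B_n$, independent of $Z_{n-k:n}$, such that $\Delta_n(B_n)=O_{\mathbf p}(\varrho_n)$. If $m=1$ and $\epsilon<p-1/2$, the supremum may be extended to all $x\ge1$.*

*(ii) For every sequence of standard Wiener processes $B_n$, however they depend on the data, $\varrho_n/\Delta_n(B_n)=O_{\mathbf p}(1)$.*

*In particular, a coupling with $\Delta_n(B_n)\overset{\mathbf p}{\to}0$ exists if and only if $\varrho_n\to0$.*

**Remark 2.2.** Suppose also that $\overline F(z)\asymp z^{-1/\gamma_1}$ and $\overline G(z)\asymp z^{-1/\gamma_2}$. Then
$$
\varrho_n\asymp k^{1/2+\epsilon-p}\,m^{p-1-\epsilon}\log(2+m).
$$

- For $m\asymp k$, the exact rate is $k^{-1/2}\log k$.
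- On the whole half-line, with $p-1<\epsilon<p-1/2$, it is $k^{-(p-1/2-\epsilon)}$.
- For $p=1/2$, an unweighted approximation exists if and only if $m\to\infty$.
- For $p<1/2$, it exists if and only if $m/(k^{1/2-p}\log k)^{1/(1-p)}\to\infty$.

Theorem 2.1 also contains (1.4).

**Corollary 2.1.** *Assume (1.1), with any $0<p<1$, and let $k$ be intermediate. There are copies $J_n$ of $J$ such that, for all $x_0>0$ and all real $\epsilon<p-1/2$,*
$$
\sup_{x\ge x_0}x^{\epsilon/\gamma}|D_n(x)-J_n(x)-b_n(x)|\overset{\mathbf p}{\to}0.
$$
*Under (1.2) and $\sqrt kA_1(h_k)=O(1)$, one may replace $b_n$ by $\sqrt kA_1(h_k)b$. For $\epsilon\ge p-1/2$, both suprema are almost surely infinite, for any copies $J_n$.*

**Remark 2.3.** Brahimi et al. state (1.4) for $0<\epsilon<1/2$. The last step of their proof reaches only $\epsilon<p-1/2$, and the larger range is false. This boundary was identified by Necir (2026b) and is not a new result here.

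## 3. Tail index estimation

Estimators of $\gamma_1$ under censoring go back to Einmahl, Fils-Villetard and Guillou (2008) and Worms and Worms (2014), among others. The usual normal limits concern a single threshold, whereas in practice the estimator is plotted against the threshold. We give a confidence band for that plot.

Fix $a\ge1$ with $ap>1/2$, and define
$$
\mu(t):=a\int_t^\infty\overline F^{\,a}(z)\frac{dz}z,\qquad \gamma_1(t):=\frac{\mu(t)}{\overline F^{\,a}(t)}.
$$
By Karamata's theorem, $\gamma_1(t)\to\gamma_1$. Let $\mu_n(t)$ and $\widehat\gamma_1(t)$ be the same expressions with $\overline F_n$ in place of $\overline F$.

For $a=1$ and $t=Z_{n-k:n}$, this is the integral estimator (3.9) of Brahimi et al. Larger values of $a$ allow strong censoring. The idea of damping the tail for this purpose appears in Beirlant, Worms and Worms (2019), and powers of the survival ratio are used by Necir, Guesmia and Meraghni (2026). Put
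$$
\Sigma(t):=\frac1n\int_t^\infty\mu^2\,dC,\qquad
\Sigma_n(t):=\sum_{i:\,Z_{n-i+1:n}>t}\frac{\delta_{[n-i+1:n]}}{i^2}\mu_n^2(Z_{n-i+1:n}),\qquad
\widehat\sigma(t):=\frac{a\sqrt{\Sigma_n(t)}}{\overline F_n^{\,a}(t)}.
$$

**Theorem 3.1.** *Assume (1.1), with $F$ and $G$ continuous. Let $k$ be intermediate, $m:=\lceil\log k\rceil$ and $\mathcal T_n:=[Z_{n-k:n},Z_{n-m:n}]$. There are standard Wiener processes $B_n$ such that, for $0<\eta<\min(1/2,\,ap-1/2)$,*
$$
\sup_{t\in\mathcal T_n}r(t)^{1/2+\eta}\Big|\widehat\gamma_1(t)-\gamma_1(t)-\frac{aB_n(\Sigma(t))}{\overline F^{\,a}(t)}\Big|=O_{\mathbf p}(1).\tag{3.1}
$$
*Moreover, with $\omega_n:=\log\{(2ap-1)\log k\}$, for every real $x$,*
$$
\mathbf P\Big(\sqrt{2\omega_n}\sup_{t\in\mathcal T_n}\frac{|\widehat\gamma_1(t)-\gamma_1(t)|}{\widehat\sigma(t)}\le x+2\omega_n+\tfrac12\log\frac{\omega_n}{4\pi}\Big)\to\exp(-2e^{-x}).\tag{3.2}
$$
*If (1.2) holds and $\sqrt{k\log\log k}\,A_1(h_k)\to0$, then $\gamma_1(t)$ may be replaced by $\gamma_1$ in (3.2).*

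**Remark 3.1.** Replacing $p$ by a consistent estimator changes $\omega_n$ by $o_{\mathbf p}(1)$ and leaves (3.2) valid. The band is therefore computable. Its asymptotic coverage is at least nominal at any threshold in $\mathcal T_n$ chosen after seeing the plot. No second-order condition on $G$ is needed.

## 4. The Burr model

The simulations of Brahimi et al. use
$$
\overline F(z)=(1+z^\lambda)^{-1/(\lambda\gamma_1)},\qquad \overline G(z)=(1+z^\lambda)^{-1/(\lambda\gamma_2)},
$$
with $\lambda=4$. For any $\lambda>0$, condition (1.2) holds with $\tau=-\lambda\gamma_1$ and $A_1(t)=\gamma_1t^{-\lambda}$. In this model the exact rate carries over to the limiting process and bias that appear in (1.4).

**Proposition 4.1.** *Let $k$ be intermediate with $\sqrt kA_1(h_k)=O(1)$, and let $p-1<\epsilon<p-1/2$. Denote by $\Delta_n^*$ the supremum in (1.4), taken over $x\ge1$. Then $\Delta_n^*=O_{\mathbf p}(k^{1/2+\epsilon-p})$ for suitable copies $J_n$ of $J$, and $k^{1/2+\epsilon-p}/\Delta_n^*=O_{\mathbf p}(1)$ for all copies.*

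For their choices $p=0.55$, $0.70$ and $0.90$, the best possible unweighted errors are thus of order $k^{-0.05}$, $k^{-0.2}$ and $k^{-0.4}$.

## 5. Proofs

Throughout, $\Lambda:=-\log\overline F$ and $g:=\overline F_n/\overline F$.

### 5.1. Proof of Theorem 2.1

Here $c$ denotes absolute constants that may change from line to line. The construction of $W_n$ will not depend on $y$. We discard finitely many events, each of probability at most $ce^{-y}$.

#### 5.1.1. Reduction to exponential lifetimes

Write $X_i=\Lambda^{\leftarrow}(\xi_i)$, where $\Lambda^\leftarrow(u):=\inf\{z:\Lambda(z)\ge u\}$ and the $\xi_i$ are independent standard exponentials, independent of the $Y_j$. Then $X_i\le z$ if and only if $\xi_i\le\Lambda(z)$, so $\delta_i=\mathbf 1\{\xi_i\le\Lambda(Y_i)\}$. Set $T_i:=\min(\xi_i,\Lambda(Y_i))$ and
$$
R(u):=\#\{i:T_i\ge u\},\qquad N(u):=\#\{i:T_i\le u,\ \delta_i=1\},\qquad L(u):=\int_0^u\frac{dN}R.
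$$
Let $\nu:=\mathbf ER$ and $v(u):=\int_0^u ds/\nu(s)$. We only consider $u$ with $\nu(u)>0$.

If $\delta_i=1$, then $R(\xi_i)=\#\{j:\xi_j\ge\xi_i,\ Y_j\ge X_i\}$. Suppose that $d$ uncensored observations equal $z$ and that $l$ observations are at least $z$. The corresponding values of $R$ are then $l,l-1,\dots,l-d+1$, which are the denominators in (1.3). Also $\nu(u)=ne^{-u}\overline G(\Lambda^\leftarrow(u)-)$ for $u>0$. Consequently
$$
\overline F_n(z)=e^{-L(\Lambda(z))}\ \ (z\le Z_{n:n}),\qquad v(\Lambda(z))=C(z)/n,\qquad \nu(\Lambda(z))\ge r(z).\tag{5.1}
$$

The function $\nu$ is left-continuous, $\nu(0)=n$, and $e^u\nu(u)$ is non-increasing. Let $d(1/\nu)$ be the measure giving mass $1/\nu(u)-1/n$ to $[0,u)$. Then
$$
v(u)\le\frac1{\nu(u)},\qquad\int_0^u\frac{ds}{\sqrt{\nu(s)}}\le\frac2{\sqrt{\nu(u)}},\qquad\int_{[0,u)}\sqrt{\nu(s+)}\,d(1/\nu)(s)\le\frac2{\sqrt{\nu(u)}}.\tag{5.2}
$$
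The third bound follows by comparison with $\int_0^{1/\nu(u)}x^{-1/2}dx$.

Put $\ell(u):=y+\log(2+\nu(u))$ and $\rho(u):=\ell(u)/\nu(u)=\psi_y(\nu(u))$. Since $y\ge2$, the function $\sqrt s\,\psi_y(s)$ decreases. Hence $\rho$ is non-decreasing and
$$
\ell(s)\le\ell(u)\sqrt{\nu(s)/\nu(u)},\qquad s\le u.\tag{5.3}
$$

As in Gill (1983), $M(u):=N(u)-\int_0^uR\,ds$ is a square integrable martingale with unit jumps and $d\langle M\rangle=R\,ds$. While $R(u)>0$,
$$
L(u)-u=I(u)+\int_0^u\Big(\frac1R-\frac1\nu\Big)dM,\qquad I(u):=\int_0^u\frac{dM}\nu.\tag{5.4}
$$

#### 5.1.2. Gaussian approximation to the linear term

We modify the uniform representation of Einmahl and Koning (1992) so that the two subdistribution tails lie at opposite ends of $[0,1]$. Let $\theta_j(u):=\mathbf P(T_1\ge u,\ \delta_1=j)$. Then $n(\theta_0+\theta_1)=\nu$, and $n\theta_1(u)=\int_u^\infty\nu$ is continuous.

Take the uniform variables $U_i$ and the processes $\mathbb A,\mathbb B$ of Proposition 6.1(i). Define
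$$
(T_i,\delta_i):=\begin{cases}(\sup\{u:\theta_1(u)\ge U_i\},\,1)&\text{if }U_i\le\theta_1(0),\\ (\sup\{u:\theta_0(u)\ge1-U_i\},\,0)&\text{otherwise.}\end{cases}
$$
These pairs have the correct law. By the transfer theorem (Kallenberg, 2002, Theorem 6.10) we may identify them with the original pairs. Almost surely,
$$
N(u)-\int_0^u\nu=\mathbb A(\theta_1(0))-\mathbb A(\theta_1(u)),\qquad R(u)-\nu(u)=\mathbb A(\theta_1(u))-\mathbb A(1-\theta_0(u)),\tag{5.5}
$$
except that $1$ must be added to the last expression at the jump times of $N$.

By Fubini's theorem, $I=\Psi\mathbb A$, where
$$
\begin{aligned}
\Psi f(u):={}&\frac{f(\theta_1(0))-f(\theta_1(u))}n+\int_{[0,u)}\{f(\theta_1(s))-f(\theta_1(u))\}\,d(1/\nu)(s)\\
&-\int_0^u\frac{f(\theta_1(s))-f(1-\theta_0(s))}{\nu(s)}\,ds .
\end{aligned}
$$
For each $u$, this is the integral of $f$ against a finite signed measure. Since $\mathbb A$ and $\mathbb B$ have the same covariance, the continuous centred Gaussian process $\Psi\mathbb B$ has the covariance of $I$, namely $v(\min(u,u'))$. Therefore
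$$
W_n(v(u)):=-\Psi\mathbb B(u)
$$
defines a standard Wiener process. We continue it independently if $v$ is bounded.

From now on we work on the events of Lemma 6.1, with $W=W_n$. Let $f:=\mathbb A-\mathbb B$. Since $n\theta_1(s)\le\nu(s+)$ and $n\theta_0(s)\le\nu(s)$, we have
$$
|f(\theta_1(s))|\le c\,\ell(s+),\qquad |f(1-\theta_0(s))|\le c\,\ell(s).
$$
By (5.2) and (5.3),
$$
|I(u)+W_n(v(u))|\le c\Big\{\rho(0)+\rho(u)+\int_{[0,u)}\ell(s+)\,d(1/\nu)(s)+\int_0^u\frac{\ell}{\nu}\,ds\Big\}\le c\rho(u).\tag{5.6}
$$

#### 5.1.3. The quadratic term

By (5.5) and Lemma 6.1, $|R/\nu-1|\le c(\sqrt\rho+\rho)$. Note that $\psi_y(Ky)\le\{1+\log(2+K)\}/K$. We can therefore fix absolute constants $c_1$ and $K\ge2$ such that
$$
\nu(u)\ge Ky\quad\Longrightarrow\quad\rho(u)\le1\ \text{ and }\ |R(u)/\nu(u)-1|\le c_1\sqrt{\rho(u)}\le\tfrac12.\tag{5.7}
$$
On the whole probability space, define the martingale
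$$
Q(u):=\int_0^u\mathbf 1\Big\{\Big|\frac R\nu-1\Big|\le\min\big(c_1\sqrt\rho,\tfrac12\big)\Big\}\Big(\frac1R-\frac1\nu\Big)dM.
$$
Its jumps on $[0,u]$ are at most $1/\nu(u)$ in size. By (5.2),
$$
\langle Q\rangle(u)\le2c_1^2\int_0^u\frac\rho\nu\,ds\le\frac{2c_1^2\rho(u)}{\nu(u)}.
$$
Let $u_j:=\max\{u:\nu(u)\ge2^j\}$ for $0\le j\le\log_2n$. For a large enough $c$, Proposition 6.1(ii) gives
$$
\mathbf P\Big(\sup_{u\le u_j}|Q(u)|>c\rho(u_j)\Big)\le2e^{-\ell(u_j)}\le2^{1-j}e^{-y}.
$$
We discard the union of these events. If $2^j\le\nu(u)<2^{j+1}$, then $u\le u_j$ and $\rho(u_j)\le2\rho(u)$. Thus $|Q|\le c\rho$ wherever $\nu\ge1$.

By (5.7), $Q(u)$ equals the remainder in (5.4) when $\nu(u)\ge Ky$. Together with (5.6), this yields
$$
|u-L(u)-W_n(v(u))|\le c\rho(u)\qquad\text{when }\nu(u)\ge Ky.\tag{5.8}
$$
For the Kaplan–Meier estimator, $L$ is replaced by $\int-\log(1-1/R)\,dN$. On this range $R\ge2$, and the change is at most $\sum_{i\ge R(u)}i^{-2}\le2/R(u)\le c\rho(u)$. So (5.8) and the rest of the proof apply to it as well.

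#### 5.1.4. Extension to the whole line

We claim that, for all $u$,
$$
|e^{u-L(u)}-1-W_n(v(u))|\le c\rho(u).\tag{5.9}
$$
Lemma 6.1 and (5.2) give $|W_n(v)|\le c(\sqrt\rho+\rho)$. Where $\nu\ge Ky$ we have $\rho\le1$, and (5.9) follows from (5.8) and Taylor's formula.

Where $\nu<Ky$ we have $\rho\ge1/K$, so $1+|W_n(v)|\le c\rho$. Let $u^*:=\max\{u:\nu(u)\ge Ky\}$, with $u^*:=0$ if $n<Ky$. Then $e^{u^*-L(u^*)}\le c$. Since $L$ is non-decreasing and $e^u\nu(u)$ is non-increasing,
$$
e^{u-L(u)}\le ce^{u-u^*}\le\frac{cKy}{\nu(u)}\le c\rho(u).
$$
This proves (5.9). By (5.1), inequality (2.1) follows for $z\le Z_{n:n}$.

Next, $\mathbf P(r(Z_{n:n})\ge y)\le(1-y/n)_+^n\le e^{-y}$. Outside this event, every $z>Z_{n:n}$ has $\psi_y(r(z))\ge1$. Then $|1+w(z)|\le c\psi_y(r(z))$ by Lemma 6.1, which completes the proof of (2.1).

For (2.2), put $e:=g-1-w$, $\rho_t:=\psi_y(r(t))$ and $\rho_*:=\psi_y(r(\max(z,t)))$. If $r(t)/y$ exceeds a large enough absolute constant, then $\rho_t\le\min(1,\rho_*)$ and $|g(t)-1|\le c\sqrt{\rho_t}\le1/2$. The left side of (2.2) is then
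$$
\Big|\{w(z)-w(t)\}\Big(\frac1{g(t)}-1\Big)+\frac{e(z)-e(t)}{g(t)}\Big|\le c(\sqrt{\rho_*}+\rho_*)\sqrt{\rho_t}+c\rho_*\le c\rho_*.\qquad\square
$$

### 5.2. Proof of Theorem 2.2

From here on, constants may depend on $F$, $G$ and the fixed parameters. All $O_{\mathbf p}$ terms are uniform over the stated ranges. We use two standard facts.

First, let $f$ be regularly varying with index $-\beta/\gamma$. Potter's bounds for $f/\overline H^{\,\beta}$ and $\overline H$ show that, for every $\zeta>0$ and all large $z,z'$,
$$
\frac{f(z)}{f(z')}\le2s^\beta\max(s,1/s)^\zeta,\qquad s:=\frac{r(z)}{r(z')}.\tag{5.10}
$$
Second, a Wiener process satisfies, for every $\eta>0$,
$$
\sup_{s\ge0}\,(1+s)^{-1/2-\eta}|W(s)|<\infty\quad\text{a.s.}\tag{5.11}
$$

Let $t:=Z_{n-k:n}$, $z:=xt$, $f(z):=z^{\epsilon/\gamma}\overline F(z)$ and $r_k(z):=k\overline H(z)/\overline H(t)$. Both $r_k/r=k/r(t)$ and $f(t)/f(h_k)$ tend to $1$ in probability. Moreover
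$$
x^{\epsilon/\gamma}\Pi_n(x)=\frac{f(z)}{f(t)},\qquad\varrho_n=\sqrt k\,\frac{f(h_m)}{f(h_k)}\psi_0(m).
$$

**Proof of (i).** Given $t$, the $k$ observations above $t$ form a censored sample from $F$ and $G$ conditioned on $(t,\infty)$. For this sample:

- the estimator (1.3) is $\overline F_n(z)/\overline F_n(t)$;
- the expected number at risk is $r_k(z)$;
- Greenwood's function is $V_n(x)$.

Apply Theorem 2.1 conditionally, noting that its construction is measurable in $t$. The resulting process $W$ is standard Wiener given $t$, and hence independent of $t$. With $B_n(s):=\sqrt k\,W(s/k)$, inequality (2.1) gives
$$
|\mathcal E_n(x;B_n)|\le O_{\mathbf p}(1)\sqrt k\,\Pi_n(x)\psi_0(r(z)),\qquad x\ge1.
$$
Put $s:=r(z)/m$. By (5.10) with $\beta=p-\epsilon$,
$$
\varrho_n^{-1}x^{\epsilon/\gamma}|\mathcal E_n(x;B_n)|\le O_{\mathbf p}(1)\,s^{p-1-\epsilon}\max(s,1/s)^{2\zeta}.
$$
Choose $2\zeta<1+\epsilon-p$. On the range of $\Delta_n$ we have $s\ge r(Z_{n-m+1:n})/m$. By Markov's inequality for a binomial count, this lower bound is below $s_0$ with probability at most $s_0$. Hence $\Delta_n(B_n)=O_{\mathbf p}(\varrho_n)$.

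Now let $m=1$ and $\epsilon<p-1/2$. For $z>Z_{n:n}$ we have $s=r(z)=O_{\mathbf p}(1)$ and
$$
\mathcal E_n(x;B_n)=-\sqrt k\,\Pi_n(x)\{1+W(V_n(x)/k)\},\qquad V_n(x)/k\le1/r_k(z).
$$
By (5.10) and (5.11), the normalized error is at most $O_{\mathbf p}(1)s^{p-\epsilon-1/2-\eta-\zeta}$. This is $O_{\mathbf p}(1)$ for small $\eta$ and $\zeta$.

**Proof of (ii).** Fix $\alpha\in(0,1)$ and let $m':=\min(2m/\alpha,k)$. The variable $r_k(Z_{n-m+1:n})/k$ is distributed as the $m$-th smallest of $k$ uniforms. By Markov's inequality and $m\le k/3$,
$$
\mathbf P\big(r_k(Z_{n-m+1:n})\le m'/2\big)\ge1-\alpha-o(1).
$$
Let $z_0$ and $z_1$ be the first points of $[t,\infty)$ at which $r_k$ equals $m'$ and $m'/2$. On the above event, $z_1\le Z_{n-m+1:n}$. By (1.1), $\Lambda(z_1)-\Lambda(z_0)\to p\log2$ in probability.

The continuous function $v(z):=V_n(z/t)/k$ satisfies $dv=d\Lambda/r_k$ and $v\le1/r_k$. So, with probability tending to one, it maps $[z_0,z_1]$ onto an interval $\mathcal I\subset[0,2/m']$ of length at least $p/(2m')$. On $[z_0,z_1]$ we also have $d\Lambda\le m'dv$.

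For $s\in\mathcal I$, let $z(s)$ be its smallest preimage in $[z_0,z_1]$, and put $\phi(s):=g(z(s))/g(t)$. Since $\overline F_n$ is non-increasing, so is $e^{-m's}\phi(s)$. With $W(s):=B_n(ks)/\sqrt k$ and $x=z(s)/t$,
$$
\mathcal E_n(x;B_n)=\sqrt k\,\Pi_n(x)\{\phi(s)-1-W(s)\}.
$$
By Lemma 6.2, outside an event of probability $\alpha$, the last factor is at least $c_\alpha\psi_0(m')$ in absolute value at some $s\in\mathcal I$.

Finally, $\psi_0(m')\ge\alpha\psi_0(m)/2$. With probability tending to one, $1/4\le r(z)/m\le4/\alpha$ on $[z_0,z_1]$, so $f(z)/f(h_m)$ is bounded below there by (5.10). Therefore $\liminf\mathbf P(\Delta_n(B_n)\ge c'_\alpha\varrho_n)\ge1-2\alpha$ for some $c_\alpha'>0$. $\square$

### 5.3. Proof of Corollary 2.1

Under (1.1), $r(Z_{n:n})$ has an exponential limit law. Since $g$ vanishes beyond $Z_{n:n}$, inequality (2.1) and Lemma 6.1 give
$$
g(z)-1=O_{\mathbf p}(1)\min\{1,\psi_0(r(z))^{1/2}\},\qquad z\ge0.\tag{5.12}
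$$
Let $0<\eta<1/2$ and $m_n\to\infty$. For all $z\ge0$ and all $t$ with $r(t)\ge m_n$,
$$
\frac{g(z)}{g(t)}-1-\{w(z)-w(t)\}=O_{\mathbf p}(1)\,r(\max(z,t))^{-1/2-\eta}.\tag{5.13}
$$
This follows from (2.2) when $r(z)\ge1$, and from (5.11) and (5.12) when $r(z)<1$.

Take $t=Z_{n-k:n}$ and $\eta<p-1/2-\epsilon$. Put $\widetilde W(s):=\sqrt k\,W_n(s/k)$ and $c_n(x):=kC(xt)/n$. By (5.13) and Potter's bounds, for $x\ge x_0$,
$$
D_n(x)-b_n(x)=\Pi_n(x)\{\widetilde W(c_n(x))-\widetilde W(c_n(1))\}+O_{\mathbf p}(k^{-\eta})x^{-\epsilon/\gamma}.\tag{5.14}
$$
For $0<s<1$, (1.1) gives
$$
\overline H(z)\{C(z)-C(sz)\}\to\int_s^1x^{1/\gamma_2}\,d(x^{1/\gamma_1})=p(1-s^{1/\gamma}),
$$
while $\limsup\overline H(z)C(sz)\le s^{1/\gamma}$. Hence $C\sim p/\overline H$, and $c_n(x)\to px^{1/\gamma}$ locally uniformly in probability.

Let $J_n$ be the copy of $J$ built from $\widetilde W$. On each compact interval $[x_0,x_1]$, the main term of (5.14) differs from $J_n$ by $o_{\mathbf p}(1)$, by uniform continuity of Wiener paths. By (5.11) and Potter's bounds, both terms are $O_{\mathbf p}(1)x^{-\epsilon/\gamma-\zeta}$ on $[1,\infty)$ for some $\zeta>0$. Letting $x_1\to\infty$ proves the first assertion.

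The second assertion follows from Proposition 6.1(iv) and $A_1(t)/A_1(h_k)\overset{\mathbf p}{\to}1$.

For the last assertion, fix $n$. As $x\to\infty$, the functions $D_n$, $b_n$ and $b$ are all $o(x^{(1/2-p)/\gamma})$. On the other hand, $\limsup x^{(p-1/2)/\gamma}|J_n(x)|=\infty$ by the law of the iterated logarithm. $\square$

### 5.4. Proof of Theorem 3.1

**Gaussian representation.** For $t\in\mathcal T_n$ and $z\ge t$, (5.12), (5.13) and Taylor's formula give
$$
\{g(z)/g(t)\}^a-1=a\{w(z)-w(t)\}+O_{\mathbf p}(1)\,r(z)^{-1/2-\eta}.
$$
Multiply by $a\{\overline F(z)/\overline F(t)\}^a/z$ and integrate over $z>t$. Since $ap>1/2+\eta$, Karamata's theorem bounds the remainder by $O_{\mathbf p}(1)r(t)^{-1/2-\eta}$. After an integration by parts, the main term is $a\overline F^{\,-a}(t)\int_t^\infty\mu\,dw$. This integral is a continuous Gaussian process with covariance $\Sigma(\max(t,t'))$, so it can be written as $B_n(\Sigma(t))$. This proves (3.1).

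We have $dC/n=d\Lambda/r$ and $\mu\sim\gamma_1\overline F^{\,a}$. The substitution $u=\Lambda(z)-\Lambda(t)$ and Potter's bounds then give
$$
\Sigma(t)\sim\frac{\gamma_1^2\overline F^{\,2a}(t)}{r(t)}\int_0^\infty e^{-(2a-1/p)u}du=\frac{p\gamma_1^2}{2ap-1}\,\frac{\overline F^{\,2a}(t)}{r(t)}\qquad(t\to\infty).\tag{5.15}
$$

**Variance estimation.** Let $R_*(z):=\#\{i:Z_i\ge z\}$, and let $N_*$ be the counting measure of the uncensored observations. Its mean measure is $r\,d\Lambda$. With $\varphi:=\mu^2/r^2$,
$$
\Sigma_n(t)=\int_{(t,\infty)}\frac{\mu_n^2}{R_*^2}\,dN_*,\qquad\Sigma(t)=\int_t^\infty\varphi\,d\mathbf EN_*.
$$
For $z\ge Z_{n-k:n}$, (5.12) and Karamata's theorem give $\mu_n/\mu=1+O_{\mathbf p}(r^{-\eta})$. Proposition 6.1(iii) gives
$$
R_*=O_{\mathbf p}(r),\qquad R_*-r=O_{\mathbf p}(r^{1-\eta}),\qquad(N_*-\mathbf EN_*)(z,\infty)=O_{\mathbf p}(r(z)^{1-\eta}).
$$
Up to $Z_{n:n}$, both $r/R_*$ and $1/r$ are $O_{\mathbf p}(1)$, so $\mu_n^2/R_*^2=\varphi\{1+O_{\mathbf p}(r^{-\eta})\}$ there.

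On a block $(s,2s]$ with $s\ge Z_{n-k:n}$, the functions $\mu$ and $r$ are monotone and vary by bounded factors. The supremum and total variation of $\varphi$ on the block are therefore $O(\varphi(s))$. Replace $\mu_n^2/R_*^2$ by $\varphi$ and integrate by parts. This shows that the block contributes $O_{\mathbf p}(1)\varphi(s)r(s)^{1-\eta}$ to $\Sigma_n-\Sigma$.

Sum over $s=2^jt$, $j\ge0$. Since $2ap>1+\eta$, Potter's bounds and (5.15) give $\Sigma_n(t)/\Sigma(t)=1+O_{\mathbf p}(r(t)^{-\eta})$. Hence, on $\mathcal T_n$,
$$
\frac{\widehat\gamma_1(t)-\gamma_1(t)}{\widehat\sigma(t)}=\{1+O_{\mathbf p}(m^{-\eta})\}\frac{B_n(\Sigma(t))}{\sqrt{\Sigma(t)}}+O_{\mathbf p}(m^{-\eta}).\tag{5.16}
$$

**The limit law.** With probability tending to one,
$$
[h_{k/2},h_{2m}]\subset\mathcal T_n\subset[h_{2k},h_{m/2}].
$$
By (5.10) and (5.15), the continuous function $\log\Sigma$ maps each of these two deterministic intervals onto an interval of length $(2ap-1+o(1))\log k$. Proposition 6.1(v) gives the limit (3.2) for the supremum of $|B_n(\Sigma)|/\sqrt\Sigma$ over either interval, and hence over $\mathcal T_n$. The errors in (5.16) are negligible because $m^{-\eta}\omega_n\to0$.

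Under (1.2), Proposition 6.1(iv) gives $\gamma_1(t)-\gamma_1=O(A_1(t))$. The function $\overline H^{\,1/2}|A_1|$ is regularly varying with negative index. So the standardized bias is $O_{\mathbf p}(\sqrt k|A_1(h_k)|)=o_{\mathbf p}(\omega_n^{-1/2})$ on $\mathcal T_n$. $\square$

### 5.5. Proof of Proposition 4.1

Let $t=Z_{n-k:n}$ and $V(x):=p(x^{1/\gamma}-1)$. In this model $V_n(x)=p\{\overline H(t)/\overline H(xt)-1\}$. Direct expansion gives, uniformly in $x\ge1$,
$$
V_n'(x)/V'(x)=1+O(t^{-\lambda}),\qquad\Pi_n(x)=x^{-1/\gamma_1}\{1+O(t^{-2\lambda})\}+A_1(t)b(x).
$$
Also $t^{-\lambda}=O_{\mathbf p}(k^{-1/2})$ and $A_1(t)/A_1(h_k)=1+O_{\mathbf p}(k^{-1/2})$.

Take $B_n$ from Theorem 2.2(i) with $m=1$, and define
$$
\widetilde B(V(x)):=\int_1^x\sqrt{V'/V_n'}\;dB_n(V_n),\qquad J_n(x):=x^{-1/\gamma_1}\widetilde B(V(x)).
$$
Since $B_n$ is independent of $t$, the process $\widetilde B$ is standard Wiener. Given $t$, the difference $\widetilde B(V)-B_n(V_n)$ is a continuous Gaussian martingale with variance $O(t^{-2\lambda})V$. By (5.11), passing from $\mathcal E_n(x;B_n)$ to the difference in (1.4) changes the weighted supremum by $O_{\mathbf p}(k^{-1/2})=o_{\mathbf p}(k^{1/2+\epsilon-p})$. This proves the upper bound.

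For the lower bound, write any copy of $J$ as $\sqrt k\,x^{-1/\gamma_1}W(s)$, with $s=V(x)/k$. As $x^{1/\gamma}$ runs over $[k,2k]$, $s$ covers an interval of length $p$ in $[0,2]$, and $d\log x^{1/\gamma_1}\le ds$. Apply Lemma 6.2 with $m=1$ to
$$
\phi(s):=x^{1/\gamma_1}\overline F_n(xt)/\overline F_n(t).
$$
Since $x^{1/\gamma_1}A_1(h_k)b(x)\to0$ uniformly, we obtain $\Delta_n^*\ge c_\alpha k^{1/2+\epsilon-p}$ with probability at least $1-\alpha$, for all large $n$. $\square$

## Concluding notes

The accuracy of Gaussian approximation to the product-limit estimator is governed by the local number at risk. For continuous heavy-tailed distributions, the resulting bound is attained at every scale, from the threshold to the largest observation. The condition $p>1/2$ is what makes the error at the largest observation vanish, and Theorem 2.2 says exactly how much trimming replaces it. We have not computed the constant in Theorem 2.1 or studied the finite-sample coverage of the band (3.2).

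## 6. Appendix

The first statement collects the published results used above.

**Proposition 6.1.**

*(i) (Mason and van Zwet, 1987, Theorem 1.) There are absolute constants $c_2,c_3,c_4>0$ with the following property. For each $n$ there exist independent uniforms $U_1,\dots,U_n$ and a Brownian bridge $\mathbb B/\sqrt n$ such that $\mathbb A(s):=\#\{i:U_i<s\}-ns$ satisfies*
$$
\mathbf P\Big(\sup_{0\le s\le d/n}|\mathbb A(s)-\mathbb B(s)|>c_2\log d+x\Big)\le c_3e^{-c_4x},\qquad1\le d\le n,\ x\ge0.
$$
*The same inequality holds over $1-d/n\le s\le1$.*

*(ii) (van de Geer, 1995, Lemma 2.1.) If a square integrable martingale $Q$ starts at $0$, has jumps of size at most $\beta$, and satisfies $\langle Q\rangle\le V$, then*
$$
\mathbf P(\sup|Q|\ge x)\le2\exp\{-x^2/(2V+2\beta x)\}.
$$

*(iii) (Shorack and Wellner, 1986, Chapter 10.) For the uniform empirical distribution function $\mathbb U_n$ and $0\le\eta<1/2$,*
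$$
\sup_{0<s\le1}\frac{n|\mathbb U_n(s)-s|}{(ns)^{1-\eta}}=O_{\mathbf p}(1),\qquad\sup_{U_{1:n}\le s\le1}\frac s{\mathbb U_n(s)}=O_{\mathbf p}(1).
$$

*(iv) (de Haan and Ferreira, 2006, Theorem 2.3.9 and page 161.) For all $x_0,\zeta>0$, the convergence in (1.2) is uniform on $x\ge x_0$ after multiplication by $x^{1/\gamma_1-\zeta}$.*

*(v) (Darling and Erdős, 1956.) If $W$ is a standard Wiener process and $\omega:=\log\log(s_2/s_1)\to\infty$, then*
$$
\mathbf P\Big(\sqrt{2\omega}\sup_{s_1\le s\le s_2}\frac{|W(s)|}{\sqrt s}\le x+2\omega+\tfrac12\log\frac\omega{4\pi}\Big)\to\exp(-2e^{-x}).
$$

**Lemma 6.1.** *There is an absolute constant $c$ such that, for $y\ge2$, each of the following holds with probability at least $1-ce^{-y}$.*

*(i) For all $s\in[0,1]$, with $d:=n\min(s,1-s)$ and $\ell:=y+\log(2+d)$,*
$$
|\mathbb A(s)-\mathbb B(s)|\le c\ell,\qquad|\mathbb A(s)|\le c(\sqrt{d\ell}+\ell).
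$$

*(ii) For a standard Wiener process $W$ and all $s>0$,*
$$
\sup_{u\le1/s}|W(u)|\le c\{\psi_y(s)^{1/2}+\psi_y(s)\}.
$$

*Proof.* We use the bound $\mathbf P(\sup_{u\le d}|W(u)|>\sqrt{2dx})\le2e^{-x}$.

For (i), apply Proposition 6.1(i) with $d_j:=\min(2^j,n)$ and $x=(y+j)/c_4$, for $j\ge0$. The process $\mathbb B(s)$ is distributed as $W(ns)-sW(n)$. Hence $\sup_{ns\le d_j}|\mathbb B(s)|\le2\sqrt{2d_j(y+j)}$ outside an event of probability $4e^{-y-j}$, and likewise near $s=1$. Sum the probabilities over $j$. For a given $s$, use the least $j$ with $d\le2^j$.

For (ii) with $s\ge1$, use the same bound on $[0,2^{-j}]$ with $x=y+j$. For $s<1$ we have $\psi_y(s)\ge2$, and it suffices to note that $\mathbf P(|W(u)|>1+yu\text{ for some }u)\le2e^{-2y}$. $\square$

The last lemma says that a nearly monotone function cannot follow the upward increments of a Wiener path. Lower bounds based on extreme increments are classical in the theory of Komlós, Major and Tusnády. Positivity is used as an obstruction to coupling, for smooth function classes, in arXiv:2612.19842.

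**Lemma 6.2.** *For $\kappa,\alpha\in(0,1)$ there is $c>0$ such that, for every real $m\ge1$, a standard Wiener process $W$ has the following property with probability at least $1-\alpha$. For every closed interval $\mathcal I\subset[0,2/m]$ of length at least $\kappa/m$, and every function $\phi$ on $\mathcal I$ such that $e^{-ms}\phi(s)$ is non-increasing,*
$$
\sup_{\mathcal I}|\phi-1-W|\ge c\,\psi_0(m).
$$

*Proof.* Choose $M_0$ with $\mathbf P(\sup_{[0,2]}|W|>M_0)\le\alpha/2$. Divide $[0,2/m]$ into $j_0:=\lceil4/\kappa\rceil$ equal blocks. Every admissible $\mathcal I$ contains one of them.

Let $\ell:=\log(2+m)$ and $d:=\vartheta\ell/m^2$, where $0<\vartheta\le1/j_0$. Since $\ell/m\le\log3$, each block contains at least $m/(j_0\vartheta\ell)$ non-overlapping intervals of length $d$. Let $\Phi$ be the standard normal distribution function, and put
$$
c_0:=\inf_{m\ge1}\frac m\ell\,\overline\Phi(\sqrt\ell).
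$$
This is positive, because the expression is continuous, positive and tends to infinity with $m$. By independence of increments, the probability that some block contains no such interval with an increment above $\sqrt{d\ell}$ is at most $j_0\exp\{-c_0/(j_0\vartheta)\}$.

Fix $\vartheta$ so small that this probability is at most $\alpha/2$ and $4(1+M_0)\sqrt\vartheta\le1$. Then $md\le1/2$. Outside the two exceptional events, $\mathcal I$ contains points $s$ and $s+d$ with
$$
W(s+d)-W(s)>\sqrt\vartheta\,\ell/m.
$$
Let $\Delta:=\sup_{\mathcal I}|\phi-1-W|$. From $\phi(s+d)\le e^{md}\phi(s)$ we get
$$
W(s+d)-W(s)\le(e^{md}-1)(1+M_0)+(1+e^{md})\Delta\le2\vartheta(1+M_0)\frac\ell m+3\Delta.
$$
Hence $\Delta\ge\sqrt\vartheta\,\ell/(6m)$. $\square$
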